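\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\Id}{\mathsf{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Mcr}{M^\star_{\mathrm{cr}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{On the Cost of Preserving Every Task in Indirect Lossy Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finite-blocklength theory of indirect source coding fixes a distortion measure for the hidden source $S$. This paper determines how large a code must be to preserve all distortion measures at once. From a description of the observation $X^k$, the decoder must produce $Y^k$ such that $(S^k,Y^k)$ is within total variation distance $\epsilon\in(0,1)$ of $(S^k,X^k)$. We consider memoryless sources $S=\varphi(X)+W$ in $\R^m$, where $\varphi$ is bounded, smooth and invertible, and the densities are positive, smooth and suitably integrable. The minimum description length is shown to be $\frac m4k\log k+kC(\epsilon)+o(k)$, with $C(\epsilon)$ given by a single-letter convex program. Common randomness saves exactly half a bit per letter and dimension. The same expansion is obtained in closed form for non-degenerate jointly Gaussian sources. When $\varphi(X)$ has a symmetric Cantor distribution of dimension $\alpha$, the leading term is $\frac{\alpha}{2(1+\alpha)}k\log k$, which exceeds the $\frac\alpha4k\log k$ that suffices for squared error. The main converse constructs a hardest distortion measure by duality.
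\end{abstract}

\section{Introduction}

We study memoryless sources $(S,X)$ in which the encoder observes $X^k$ and the decoder is interested in the hidden sequence $S^k$. For the model $S=\varphi(X)+W$ under squared error, Yang and Yuan \cite{YangYuan} proved a second-order achievability bound that allows continuous alphabets. Their dispersion reflects the fact that the noise $W$ makes the total distortion fluctuate on the scale $\sqrt k$, however finely $X^k$ is described. A mean squared quantization error well below $k^{-1/2}$ is lost in these fluctuations. Hence a finite description of a continuous observation can be almost as good as the observation itself.

This remark concerns one distortion measure, whereas data are often compressed before their use is known. We therefore ask how many bits make the description almost as good as $X^k$ for \emph{every} task. The decoder must output a surrogate $Y^k$ such that the laws of $(S^k,Y^k)$ and $(S^k,X^k)$ are within total variation distance $\epsilon$. Any estimator of $S^k$ can then be run on $Y^k$, and its excess distortion probability changes by at most $\epsilon$, for every distortion level and every distortion measure, separable or not. Two cases are treated: the encoder and the decoder
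\begin{enumerate}
\item share unlimited common randomness, or
\item have only private randomness.
\end{enumerate}

For the smooth $m$-dimensional sources of Section~\ref{sec:prelim}, and for Gaussian sources, we find the minimum description length in both cases up to $o(k)$. Each letter costs $\frac m4\log k$ nats plus a constant that we characterize. The constant depends on $\epsilon$, and it is larger by $\frac m2\log 2$ in case (ii). The converse rests on an excess distortion event for a separable distortion measure that we construct from the source. Even for Gaussian sources, this measure is not squared error. For Cantor sources we find the leading term, and squared error underestimates it.

\subsection{Related Works}

Indirect source coding goes back to \cite{Dobrushin}, and its reduction to a direct problem was developed in \cite{WolfZiv,Witsenhausen}. For finite alphabets, the dispersion was found in \cite{KostinaVerdu} and extended in \cite{YangShi} to the joint reconstruction of $S$ and $X$. Second-order achievability bounds were given in \cite{YangYuan} for continuous alphabets and in \cite{LiLi} for decoder side information. The distortion measures and levels are fixed in all of these works. Kipnis and Reeves \cite{KipnisReeves} bounded the effect of random spherical codes on Lipschitz estimators.

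Our criterion is the Bayesian form of the deficiency of Le Cam \cite{LeCam}, which quantifies the comparison of experiments of \cite{Blackwell}. Exact preservation of all decision problems requires a sufficient statistic (see \cite{deHeide}), and one-shot approximately sufficient statistics can be built from nets of posteriors \cite{HircheWinter}. Hayashi and Tan \cite{HayashiTan} found that about $\frac12\log k$ nats per parameter are needed when $k$ samples share one finite-dimensional parameter. In our problem each sample has its own hidden variable.

The closest earlier results concern finite alphabets. There the problem is the blind compression of a classical ensemble, and for vanishing error the optimal rate is the entropy of the minimal sufficient statistic \cite{KoashiImoto}. Anshu, Leung and Touchette \cite{Anshu} proved lower bounds at constant error and asked for the tradeoff between error and communication. Hamdi and G\"und\"uz \cite{HamdiGunduz} characterized remote channel synthesis at vanishing error, building on \cite{Cuff}. We use their random coding scheme. For the continuous sources considered here no finite rate suffices, and we are not aware of an earlier determination of even the leading term.

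Several other ingredients have known relatives. Perturbations of size $k^{-1/2}$ are the undetectable ones in covert communication \cite{Bash}. High-resolution formulas for a fixed, locally quadratic distortion measure are given in \cite{LinderZamir}. A factor of two in squared error due to the lack of common randomness is familiar from coding with perfect realism \cite{BlauMichaeli,Wagner}. The distortion measures in our converse are proper scoring rules \cite{Gneiting}.

Section~\ref{sec:prelim} gives the model and the definitions, and Section~\ref{sec:main} states the results. Theorem~\ref{thm:main} is proved and discussed in Section~\ref{sec:proof}, and Section~\ref{sec:concl} concludes. The Appendices contain the proofs of the lemmas and of Theorems~\ref{thm:gauss} and~\ref{thm:cantor}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $h(\cdot)$ is differential entropy, $Q$ is the standard Gaussian tail function, and $\Id$ is the identity matrix. The total variation distance $\TV$ is the largest difference between the probabilities of an event. The letter $C$ denotes constants that do not depend on $k$. All alphabets are standard Borel. We write $P=P_{SX}$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$.

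The hidden source is
\begin{equation}
S=\varphi(X)+W\in\R^m,\qquad \E[W|X]=0,
\end{equation}
where $T=\varphi(X)$ takes values in a bounded open convex set $\Theta\subset\R^m$. Given $X$, the source $S$ has density $f_T$ with respect to a $\sigma$-finite measure $\mu$. Here $\{f_t\}_{t\in\Theta}$ is a family of densities and $f_t$ has mean $t$. We use two assumptions.
\begin{itemize}[leftmargin=3em]
\item[(A1)] The density $f_t(s)$ is positive and $C^2$ in $t$. Its envelope $\bar f=\sup_{t}\,(f_t+|\nabla_tf_t|+|\nabla_t^2f_t|)$ satisfies
\begin{equation}\label{eq:env}
\int(1+|s|^4)\bar f\,\mathrm d\mu<\infty,\qquad \sup_{t\in\Theta}\int\frac{\bar f^3}{f_t^2}\,\mathrm d\mu<\infty .
\end{equation}
Moreover, either $f_t(s)=f_W(s-t)$ for a Lebesgue density $f_W$, or $\bar f/f_t$ is bounded uniformly in $s$ and $t$.
\item[(A2)] The map $\varphi$ is a $C^2$ diffeomorphism from $\R^m$ onto an open subset of $\Theta$, with bounded first and second derivatives. The source $X$ has a positive $C^2$ density $p_X$, with $|\nabla p_X|/p_X$ and $|\nabla^2p_X|/p_X$ in $L^2(P_X)$. Both $\log p_X(X)$ and $\log|\det D\varphi(X)|$ are integrable.
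\end{itemize}
The first alternative in (A1) is the independent noise model of \cite{YangYuan}, and it covers Gaussian and logistic noise. The second covers a label $S\in\{0,e_1,\dots,e_m\}$ whose posterior probabilities stay away from zero. An example of (A2) is a Gaussian $X$ with $\varphi=\tanh$ in each coordinate.

\subsection{Sufficient Codes}

\begin{definition}
A $(k,M,\epsilon)$ sufficient code consists of a random encoder, which maps $X^k$ to $J\in\{1,\dots,M\}$, and a random decoder, which maps $J$ to $Y^k\in\cX^k$, such that
\begin{equation}\label{eq:crit}
\TV\big(P_{S^kY^k},P^k\big)\le\epsilon .
\end{equation}
In a code with common randomness, both mappings may also depend on a random variable that is independent of $(S^k,X^k)$, and $P_{S^kY^k}$ is averaged over it.
\end{definition}

The smallest possible $M$ is denoted by $M^\star(k,\epsilon)$, or by $\Mcr(k,\epsilon)$ when common randomness is allowed. Replacing $X$ by $T$ changes neither number, since each terminal can simulate $P_{X|T}$. Throughout, $\epsilon\in(0,1)$ is fixed and
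\begin{equation}
\tau\triangleq 2Q^{-1}\Big(\frac{1-\epsilon}{2}\Big).
\end{equation}
Thus $\epsilon=1-2Q(\tau/2)$ is the distance between $\mathcal N(0,1)$ and $\mathcal N(\tau,1)$.

\subsection{The Perturbation Constant}

Assume (A1) and (A2), and let $p(s,x)=p_X(x)f_{\varphi(x)}(s)$. Let $\mathcal A$ be the set of smooth maps $a$ from $\R^m$ to the positive definite $m\times m$ matrices that are constant outside a compact set. Let $\mathcal J$ be the set of bounded, compactly supported, measurable functions $\nu\ge0$ on $\R^m\times\R^m$. With derivatives taken in the second argument of $p$, define
\begin{equation}\label{eq:score}
\psi_{a,\nu}(s,y)\triangleq\frac{1}{p(s,y)}\Big[\frac12\nabla\!\cdot\!(a\nabla p)(s,y)+\int\big(p(s,x)\nu(x,y)-p(s,y)\nu(y,x)\big)\,\mathrm dx\Big].
\end{equation}
This is the relative rate of change of $p$ when $X$ diffuses with covariance $a$ and jumps at rate $\nu$. The assumptions put $|\nabla p|/p$ and $|\nabla^2p|/p$ in $L^2(P)$, and $\psi_{a,\nu}$ is a zero-mean element of $L^2(P)$. Define
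\begin{equation}\label{eq:kappa}
\kappa\triangleq\inf\big\{\|\psi_{a,\nu}\|:\ a\in\mathcal A,\ \nu\in\mathcal J,\ \E[\log\det a(X)]\ge0\big\}.
\end{equation}
This is a convex program, because $\psi_{a,\nu}$ is linear in $(a,\nu)$. It seeks the least detectable way to add a given volume of noise. For $z>0$, put
\begin{equation}
\Lambda_k(z)\triangleq\frac m4k\log k+k\Big[h(X)+\frac m2\log\frac{z}{2\pi e\tau}\Big].
\end{equation}

\subsection{Admissible Distortion Measures}

Given a real-valued distortion measure $\sd(s,y)$, define its regret $\sr$ and the associated variance $\sv$ by
\begin{equation}
\sr(x,y)\triangleq\E[\sd(S,y)-\sd(S,x)|X=x],\qquad \sv(x,y)\triangleq\Var[\sd(S,y)-\sd(S,x)|X=x].
\end{equation}

\begin{definition}
The measure $\sd$ is admissible on a set $\cX_0$ with $P_X(\cX_0)=1$ if
\begin{enumerate}
\item $\sigma^2\triangleq\Var[\sd(S,X)]\in(0,\infty)$, and $\sr\ge0$ on $\cX_0\times\cX_0$;
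\item for every $\beta>0$ there are a constant $L$ and a function $b\ge0$ with $\E[b(X)]<\beta$ such that $\sv(x,y)\le L\sr(x,y)+b(x)+b(y)$ on $\cX_0\times\cX_0$.
\end{enumerate}
\end{definition}

\section{Main Results: Minimum Sizes of Sufficient Codes}\label{sec:main}

For smooth sources we have the following expansion.

\begin{theorem}\label{thm:main}
(Smooth Sources): Fix $0<\epsilon<1$. Under (A1) and (A2), we have $0<\kappa<\infty$ and
\begin{align}
\log\Mcr(k,\epsilon)&=\frac m4k\log k+k\Big[h(X)+\frac m2\log\frac{\kappa}{2\pi e\tau}\Big]+o(k),\label{eq:maincr}\\
\log M^\star(k,\epsilon)&=\log\Mcr(k,\epsilon)+\frac{mk}{2}\log2+o(k).\label{eq:half}
\end{align}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

Equivalently, if $\log M=\frac m4k\log k+kR+o(k)$, then the least achievable distance with common randomness converges to $1-2Q\big(\frac{\kappa}{4\pi e}e^{2(h(X)-R)/m}\big)$. Without common randomness, the argument of $Q$ doubles. A strong converse therefore holds for the coefficient of $k\log k$, but not for that of $k$.

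Gaussian sources have unbounded $\varphi$ and lie outside Theorem~\ref{thm:main}. The same method gives a closed form for them.

\begin{theorem}\label{thm:gauss}
(Gaussian Sources): Fix $0<\epsilon<1$. Let $(S,X)$ be a non-degenerate jointly Gaussian pair of vectors whose nonzero canonical correlations are $\rho_1,\dots,\rho_m$, with $m\ge1$. Then \eqref{eq:half} holds, and
\begin{equation}\label{eq:gauss}
\log\Mcr(k,\epsilon)=\frac k4\sum_{j=1}^m\log\frac{mk\,\rho_j^2}{2\tau^2(1-\rho_j^2)^2(2-\rho_j^2)}+o(k).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

The model of \cite{YangYuan} also allows $\varphi(X)$ to be singular. One might expect $m$ to be replaced by the dimension of its law. The next theorem shows that this is false.

\begin{theorem}\label{thm:cantor}
(Cantor Sources): Fix $0<\epsilon<1$ and $0<\lambda<1/2$. Let $m=1$ and let (A1) hold with $\Theta\supset[0,1]$. Suppose that $\varphi(X)$ is distributed as $(1-\lambda)\sum_{j\ge1}B_j\lambda^{j-1}$, where the $B_j$ are independent fair bits. Let $\alpha=\log2/\log(1/\lambda)$ be the dimension of this law. Then both $\log\Mcr(k,\epsilon)$ and $\log M^\star(k,\epsilon)$ equal
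\begin{equation}\label{eq:cantor}
\frac{\alpha}{2(1+\alpha)}\,k\log k+O(k\log\log k).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cantor}.
\end{proof}

For comparison, $(\frac\alpha4+o(1))k\log k$ nats describe every $\varphi(X_i)$ to within $o(k^{-1/4})$. This changes $\sum_i(S_i-\varphi(X_i))^2$ by only $o(\sqrt k)$ in probability. The number $2\alpha/(1+\alpha)$, which takes the place of $m$ in \eqref{eq:cantor}, is the spectral dimension of the diffusion on the Cantor set studied in \cite{Fujita}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Subsection~\ref{sub:proof} derives the theorem from five lemmas, and Subsection~\ref{sub:disc} discusses the argument.

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:proof}

\subsubsection{Achievability}
We say that densities $p_\delta$ \emph{have score} $\psi$ if
\begin{equation}\label{eq:dqm}
\sqrt{p_\delta}=\sqrt p+\tfrac\delta2\psi\sqrt p+o(\delta)\quad\text{in }L^2(\mathrm d\mu\,\mathrm dx)\text{ as }\delta\downarrow0 .
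\end{equation}
The first lemma turns a family of low-noise channels into codes. It does not require (A1) or (A2).

\begin{lemma}\label{lem:ach}
Let $X\in\R^m$, let $(S,X)$ have a positive density $p$, and suppose that $\log p_X(X)$ is integrable and $I(S;X)<\infty$. For each small $\delta>0$, let $S-X-X'-U-Y$ be a Markov chain with the following properties.
\begin{enumerate}
\item The densities of $(S,U)$ have a score, and those of $(S,Y)$ have score $\psi\ne0$.
\item The channels $X'\to U$, $U\to Y$ and $X'\to Y$ have transition densities. Assign to them $u=\delta/2$, $\delta/2$ and $\delta$, respectively. If $G$ is one of these densities evaluated at its input and output, then $\log G+\frac m2\log u$ is bounded above by a constant, and it converges in distribution to a variable with mean $-\frac m2\log(2\pi e)$.
\end{enumerate}
Then $\log\Mcr(k,\epsilon)\le\Lambda_k(\|\psi\|)+o(k)$ and $\log M^\star(k,\epsilon)\le\Lambda_k(2\|\psi\|)+o(k)$.
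\end{lemma}

\begin{lemma}\label{lem:chan}
Assume (A1) and (A2). For every $a\in\mathcal A$ with $\E[\log\det a(X)]=0$ and every $\nu\in\mathcal J$, there is a chain that satisfies the conditions of Lemma~\ref{lem:ach} with $\psi=\psi_{a,\nu}$.
\end{lemma}
\begin{proof}[Proof of Lemmas \ref{lem:ach} and \ref{lem:chan}]
See Appendix~\ref{app:ach}.
\end{proof}

Under (A1), $I(S;X)\le\log\int\bar f^2/f_t\,\mathrm d\mu<\infty$ for any fixed $t$. By scaling, the constraint in \eqref{eq:kappa} may be taken with equality. Letting $\|\psi_{a,\nu}\|$ approach $\kappa$, which is positive by Lemma~\ref{lem:dual} below, gives
\begin{equation}\label{eq:upper}
\log\Mcr(k,\epsilon)\le\Lambda_k(\kappa)+o(k),\qquad\log M^\star(k,\epsilon)\le\Lambda_k(2\kappa)+o(k).
\end{equation}

\subsubsection{Converse}
The next two lemmas also do not require (A1) or (A2). They show that every admissible distortion measure constrains a sufficient code.

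\begin{lemma}\label{lem:regret}
Let $\sd$ be admissible on $\cX_0$, let $\cT_k\subset\cX_0^k$ satisfy $P_X^k(\cT_k)\to1$, and let $\tau'>\tau$. Every sequence of $(k,M_k,\epsilon)$ sufficient codes, with or without common randomness, satisfies
\begin{equation}\label{eq:regret}
\liminf_{k\to\infty}\Prob\Big[X^k\in\cT_k,\ Y^k\in\cT_k,\ \sum_{i=1}^k\sr(X_i,Y_i)\le\sigma\tau'\sqrt k\Big]\ge1-2Q(\tau'/2)-\epsilon>0 .
\end{equation}
\end{lemma}

We say that $\sr$ has \emph{curvature at least} $\omega$ if, for each $y\in\cX_0$,
\begin{equation}\label{eq:curv}
\sr(x,y)\ge(x-y)^\top\omega(y)(x-y)-o(|x-y|^2)\quad\text{as }x\to y\text{ in }\cX_0 .
\end{equation}
No uniformity in $y$ is assumed.

\begin{lemma}\label{lem:cover}
Let $X\in\R^m$ have a density with $\log p_X(X)$ integrable. Let $\sd$ be admissible, with $\sr(x,y)\ge\eta|x-y|^2$ on $\cX_0\times\cX_0$ for some $\eta>0$. Suppose that $\sr$ has curvature at least $\omega$, where $\omega$ is measurable and $\eta\Id\preceq\omega\preceq B\Id$ for a constant $B$. Put $\kappa'=\frac m\sigma\exp\big(\frac1m\E[\log\det\omega(X)]\big)$. Then
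\begin{equation}
\log\Mcr(k,\epsilon)\ge\Lambda_k(\kappa')-o(k),\qquad\log M^\star(k,\epsilon)\ge\Lambda_k(2\kappa')-o(k).
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemmas \ref{lem:regret} and \ref{lem:cover}]
See Appendix~\ref{app:conv}.
\end{proof}

It remains to find a distortion measure that matches \eqref{eq:upper}. Let $\cH=L^2(\bar f\,\mathrm d\mu)$.

\begin{lemma}\label{lem:dual}
(A Hardest Distortion Measure): Under (A1) and (A2), $0<\kappa<\infty$. Moreover, there are a distortion measure $\sd^\star$, a Borel set $\cX_0$ of full measure, and a measurable map $w\succeq0$ such that
\begin{enumerate}
\item $\Var[\sd^\star(S,X)]=1$ and $\E\|\sd^\star(\cdot,X)\|_\cH^2<\infty$;
\item the regret of $\sd^\star$ is nonnegative on $\cX_0\times\cX_0$ and has curvature at least $w$;
\item $\E[\log\det w(X)]\ge m\log(\kappa/m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dual}.
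\end{proof}

For small $\eta>0$, let $\sd(s,y)=\sd^\star(s,y)+\eta|s-\varphi(y)|^2$. Its standard deviation $\sigma_\eta$ tends to $1$ as $\eta\to0$. We regard $\sd$ as a distortion measure for the source $(S,T)$, in the variables $t=\varphi(x)$ and $t'=\varphi(y)$. Its regret is at least $\eta|t-t'|^2$ and has curvature at least
\begin{equation}
\omega=(D\varphi)^{-\top}w\,(D\varphi)^{-1}+\eta\Id .
\end{equation}
To check admissibility, recall that Lipschitz maps are dense in $L^2(P_T;\cH)$. Write $t\mapsto\sd(\cdot,t)$ as an $L_0$-Lipschitz map plus a remainder $g(t)$ with $\E\|g(T)\|_\cH^2<\beta/3$. Since $f_t\le\bar f$,
\begin{equation}
\sv(t,t')\le\|\sd(\cdot,t)-\sd(\cdot,t')\|_\cH^2\le\frac{3L_0^2}{\eta}\sr(t,t')+3\|g(t)\|_\cH^2+3\|g(t')\|_\cH^2 .
\end{equation}
Hence Lemma~\ref{lem:cover} applies to $(S,T)$, once the eigenvalues of $\omega$ are truncated at $B$. By $h(T)=h(X)+\E[\log|\det D\varphi(X)|]$ and Lemma~\ref{lem:dual}(iii),
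\begin{equation}
h(T)+\tfrac12\E[\log\det\omega(T)]\ge h(X)+\tfrac12\E[\log\det w(X)]\ge h(X)+\tfrac m2\log\frac\kappa m .
\end{equation}
Let $B\to\infty$, using monotone convergence, and then let $\eta\to0$. This gives the reverse inequalities in \eqref{eq:upper}. Since $\Lambda_k(2\kappa)=\Lambda_k(\kappa)+\frac{mk}2\log2$, Theorem~\ref{thm:main} follows.

\subsection{Discussion of the Proof}\label{sub:disc}

The argument has three parts, and each explains one feature of the result.
\begin{enumerate}
\item \emph{The coefficient $m/4$.} Noise of variance $\delta$ changes the single-letter law by $\delta\psi$, and $k$ letters reveal the change once $\delta\|\psi\|\sqrt k$ exceeds $\tau$. Simulating this noise costs about $\frac m2\log\frac1\delta$ nats per letter.
\item \emph{The constant $\kappa$.} The optimal score in \eqref{eq:kappa}, once normalized, is itself the hardest distortion measure. Optimality against jumps makes its regret nonnegative. Optimality against diffusions bounds its curvature from below. Jumps save no rate in our scheme, but they can mask part of the change caused by the diffusion.
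\item \emph{The half bit.} Without common randomness, $X^k$ and $Y^k$ are independent given the message. Both must be spread out, since both resemble samples from $P_X^k$. Their squared distance is then at least the sum of two squared radii.
\end{enumerate}

As in \cite{KostinaVerdu,YangYuan}, the randomness of $S^k$ is handled conditionally on the observation and the reconstruction. The difference is that Lemma~\ref{lem:regret} compares the distortions of $Y^k$ and $X^k$ on the same hidden sequence. The hidden noise almost cancels in this comparison. Thus $\sd^\star$ need not be continuous or have a third moment.

\section{Conclusion}\label{sec:concl}

We determined, up to $o(k)$, the description length needed to preserve every inference about a hidden source, for a class of smooth sources and for Gaussian sources. For Cantor sources we determined the leading term. In each case the converse comes from the excess distortion of a separable distortion measure.

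The results hold for fixed $\epsilon$, and the criterion averages over a known source distribution. They do not identify the order of the remainder in Theorem~\ref{thm:main}, and they do not cover noise of bounded support or general singular laws of $\varphi(X)$. A single formula containing both Theorem~\ref{thm:main} and Theorem~\ref{thm:cantor} would be of interest.

\appendices

\section{Auxiliary Results}

We use the following four known results.

\begin{lemma}\label{lem:soft}
(Soft Covering, \cite{Hayashi}, \cite[Sec.~VII]{Cuff}): Let $(U,V)$ have information density $\imath(U;V)$, and let $U(1),\dots,U(M)$ be i.i.d.\ with law $P_U$. For every real $\gamma$,
\begin{equation}
\E\,\TV\Big(\frac1M\sum_{j=1}^MP_{V|U=U(j)},\,P_V\Big)\le\Prob[\imath(U;V)>\gamma]+\sqrt{e^\gamma/M}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:lan}
(Local Asymptotic Normality, \cite[Ch.~6 and Lemma~25.14]{Vaart}): Let the laws $P_\delta$ satisfy \eqref{eq:dqm}, and let $\delta=c/\sqrt k$. Under $P^k$, the log-likelihood ratio of $P_\delta^k$ to $P^k$ converges in distribution to $\mathcal N(-c^2\|\psi\|^2/2,c^2\|\psi\|^2)$. Consequently, the two sequences are mutually contiguous, and $\TV(P_\delta^k,P^k)\to1-2Q(c\|\psi\|/2)$.
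\end{lemma}

\begin{lemma}\label{lem:heat}
(Parametrix Estimate, \cite[Chs.~1, 2, 9]{Friedman}): For $a\in\mathcal A$, the operator $\mathcal L=\frac12\nabla\cdot(a\nabla)$ generates a Markov semigroup $G_u$ with a positive, continuous, symmetric density. If $\phi_A$ denotes the density of $\mathcal N(0,A)$, then for $0<u\le1$,
\begin{equation}\label{eq:heat}
\big|u^{m/2}G_u(x,x+\sqrt u\,z)-\phi_{a(x)}(z)\big|\le Cu^{1/4}e^{-|z|^2/C}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:bv}
(Locality and Alexandrov's Theorem, \cite[Prop.~3.73, Thm.~3.83]{AFP}, \cite[Secs.~6.3, 6.4]{EG}): If two functions of locally bounded variation agree on a measurable set, then the absolutely continuous parts of their derivatives agree almost everywhere on that set. A finite concave function on $\R^m$ has a gradient of locally bounded variation. At almost every point it has a second-order Taylor expansion, whose Hessian is the density of the absolutely continuous part of its distributional Hessian.
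\end{lemma}

\section{Proofs of Lemmas \ref{lem:ach} and \ref{lem:chan}}\label{app:ach}

\subsection{Proof of Lemma \ref{lem:ach}}

Fix $\eta>0$ and $0<c<\tau/\|\psi\|$. Let $\delta=c/\sqrt k$, and take $k$ independent copies of the chain. By Lemma~\ref{lem:lan},
\begin{equation}\label{eq:slack}
\lim_{k\to\infty}\TV(P_{SY}^k,P^k)<\epsilon .
\end{equation}
Put $R(u)=h(X)-\frac m2\log(2\pi eu)$. We first show that, with probability tending to one,
\begin{equation}\label{eq:dens}
\imath(Y^k;X'^k)\le k(R(\delta)+\eta),\qquad\max\{\imath(U^k;X'^k),\,\imath(U^k;S^k,Y^k)\}\le k(R(\delta/2)+\eta).
\end{equation}
For each of the three channels, truncate the variables in condition (ii) from below and apply Chebyshev's inequality. This gives $\frac1k\sum_i\log G_i\le-\frac m2\log(2\pi eu)+\eta/2$ with probability tending to one.

The laws of $(S^k,U^k)$ and $(S^k,Y^k)$ are mutually contiguous with $P^k$. Hence their log-likelihood ratios to $P^k$ are bounded in probability, as are those of their marginals. Laws of large numbers under $P^k$ also carry over to them. It follows that $\frac1k\sum_i\log p_U(U_i)$ and $\frac1k\sum_i\log p_Y(Y_i)$ tend to $-h(X)$ in probability. This proves the two bounds in \eqref{eq:dens} that involve $X'^k$. For the remaining bound, write
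\begin{equation}
\imath(U;S,Y)=\log\frac{G(U,Y)}{p_U(U)}+\log\frac{p_{SU}(S,U)}{p_S(S)}-\log\frac{p_{SY}(S,Y)}{p_S(S)} .
\end{equation}
By the same reasoning, the averages of the last two logarithms both tend to $I(S;X)-h(X)$. This proves \eqref{eq:dens}.

We now use the scheme of \cite{Cuff,HamdiGunduz}. Draw $M=\lceil e^{k(R(\delta/2)+2\eta)}\rceil$ codewords $U^k(j)$ independently from $P_U^k$. Define an \emph{ideal} law as follows: $J$ is uniform, and $(S^k,X'^k,Y^k)$ is drawn from its conditional law given $U^k=U^k(J)$. The actual encoder generates $X'^k$ from $X^k$, and then draws $J$ from its ideal conditional law given $X'^k$. The decoder passes $U^k(J)$ through $P_{Y|U}^k$.

The actual and ideal laws of $(S^k,J,Y^k)$ given $X'^k$ coincide. The distance between the two joint laws is therefore the distance between their $X'^k$-marginals. By Lemma~\ref{lem:soft} and \eqref{eq:dens}, its expectation tends to zero. So does the expected distance between the ideal law of $(S^k,Y^k)$ and $P_{SY}^k$. Some codebook makes the sum of the two distances $o(1)$. By \eqref{eq:slack}, it satisfies \eqref{eq:crit} for large $k$.

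With common randomness, the terminals share a random codebook of $\lceil e^{k(R(\delta)+2\eta)}\rceil$ words drawn from $P_Y^k$. The encoder is defined in the same way, and the decoder outputs the selected word. Averaged over the codebook, the ideal law of $(S^k,Y^k)$ is exactly $P_{SY}^k$. Only the first bound in \eqref{eq:dens} is then needed.

Finally, $kR(\delta)=\Lambda_k(\tau/c)$ and $kR(\delta/2)=\Lambda_k(2\tau/c)$. Let $c\uparrow\tau/\|\psi\|$ and $\eta\downarrow0$.

\subsection{Proof of Lemma \ref{lem:chan}}

Obtain $X'$ from $X=x$ by jumping to $\mathrm dy$ with probability $\delta\nu(x,y)\,\mathrm dy$, and staying at $x$ otherwise. Obtain $U$ from $X'$, and $Y$ from $U$, through $G_{\delta/2}$. The density of $(S,X')$ is $p+\delta g_1$, where $g_1=p\psi_{0,\nu}$. The densities of $(S,U)$ and $(S,Y)$ are $G_u(p+\delta g_1)$ with $u=\delta/2$ and $u=\delta$, respectively, where $G_u$ acts on the second argument.

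By \eqref{eq:heat}, $G_ug\to g$ in $L^1$ as $u\to0$, for every integrable $g$. If $\int g^2/p<\infty$, then
\begin{equation}\label{eq:l2}
G_ug/\sqrt{G_up}\to g/\sqrt p\quad\text{in }L^2 .
\end{equation}
Indeed, $(G_ug)^2\le G_up\cdot G_u(g^2/p)$, so the norm of the left side is at most that of the right side. Every sequence $u\to0$ has a subsequence along which the convergence holds almost everywhere. These two facts imply \eqref{eq:l2}.

For $\mu$-almost every $s$, the function $p(s,\cdot)$ and its first two derivatives are integrable. Hence $\partial_uG_up=G_u\mathcal Lp$, and \eqref{eq:l2} gives
\begin{equation}
\sqrt{G_up}-\sqrt p=\int_0^u\frac{G_v\mathcal Lp}{2\sqrt{G_vp}}\,\mathrm dv=\frac u2\psi_{a,0}\sqrt p+o(u).
\end{equation}
Furthermore,
\begin{equation}
\frac{\sqrt{G_u(p+\delta g_1)}-\sqrt{G_up}}{\delta}=\frac{G_ug_1}{\sqrt{G_up}}\cdot\frac{1}{1+\sqrt{1+\delta G_ug_1/G_up}} .
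\end{equation}
The first factor tends to $\psi_{0,\nu}\sqrt p$ in $L^2$. The second is at most $1$, and it tends to $1/2$ almost everywhere along subsequences. The two scores are therefore $\psi_{a/2,\nu}$ and $\psi_{a,\nu}$. The latter is nonzero because $\kappa>0$, which is proved independently in Appendix~\ref{app:dual}. This gives condition (i).

The laws of $X'$ and $U$ tend to $P_X$ in total variation. By \eqref{eq:heat}, each variable in condition (ii) is bounded above and converges in distribution to $-\frac12\log\det(2\pi a(X))-\frac12|Z|^2$, where $Z\sim\mathcal N(0,\Id)$. The mean of this limit is $-\frac m2\log(2\pi e)$.

\section{Proofs of Lemmas \ref{lem:regret} and \ref{lem:cover}}\label{app:conv}

\subsection{Proof of Lemma \ref{lem:regret}}

Normalize $\sd(S,X)$ to have mean $0$ and variance $1$. Fix a small $\beta>0$, with the corresponding $L$ and $b$. By the law of large numbers, we may shrink $\cT_k$ so that $\sum_ib(x_i)\le\beta k$ on it. Write
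\[
D_X=\sum_i\sd(S_i,X_i),\qquad D_Y=\sum_i\sd(S_i,Y_i),\qquad R_k=\sum_i\sr(X_i,Y_i).
\]
By \eqref{eq:crit} and the central limit theorem,
\begin{equation}\label{eq:test}
\Prob\big[X^k\in\cT_k,\ Y^k\in\cT_k,\ D_Y\le\tau'\sqrt k/2\big]\ge1-Q(\tau'/2)-\epsilon-o(1).
\end{equation}
We bound the part of this event on which $R_k>\tau'\sqrt k$. Given $(X^k,Y^k)\in\cT_k\times\cT_k$, the $S_i$ are independent with laws $P_{S|X=X_i}$. Thus $\Xi=D_Y-D_X-R_k$ has conditional mean zero and conditional variance at most $LR_k+2\beta k$. If $R_k>\tau'\sqrt k$, Chebyshev's inequality gives
\begin{equation}
\Prob\big[|\Xi|>\beta^{1/4}R_k\,\big|\,X^k,Y^k\big]\le\frac{L}{\tau'\sqrt{\beta k}}+\frac{2\sqrt\beta}{\tau'^2}.
\end{equation}
If instead $|\Xi|\le\beta^{1/4}R_k$, then on this part of the event $D_X\le-(\frac12-\beta^{1/4})\tau'\sqrt k$. The probability of this inequality tends to $Q((\frac12-\beta^{1/4})\tau')$. Subtract both contributions from \eqref{eq:test}, let $k\to\infty$, and then let $\beta\to0$.

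\subsection{Proof of Lemma \ref{lem:cover}}

Fix $\tau'>\tau$, an integer $n\ge2$, and $\xi>0$ with $(n+2)\xi<1/2$. By Lusin's theorem, there is a uniformly continuous $\tilde\omega$ with $\eta\Id\preceq\tilde\omega\preceq B\Id$ that equals $\omega$ outside a set of probability less than $\xi/2$. By \eqref{eq:curv}, there are $\varrho>0$ and $\mathcal G\subset\cX_0$ with $P_X(\mathcal G)>1-\xi$ such that
\begin{equation}\label{eq:egorov}
(x-y)^\top\tilde\omega(c)(x-y)\le(1+1/n)\,\sr(x,y)
\end{equation}
whenever $y\in\mathcal G$, $x\in\cX_0$, $|x-y|\le\varrho$ and $|c-y|\le2\varrho$. Indeed, each $y\in\cX_0$ with $\tilde\omega(y)=\omega(y)$ has this property for all small $\varrho$.

In the rest of the proof, $x,y,c,z$ denote sequences of length $k$. Let $\cT_k$ consist of the $x\in\cX_0^k$ that have at most $\xi k$ letters outside $\mathcal G$ and satisfy
\[
\frac1k\sum_i\log p_X(x_i)\le-h(X)+\xi,\qquad\frac1k\sum_i\log\det\tilde\omega(x_i)\ge\E[\log\det\tilde\omega(X)]-\xi .
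\]
Then $P_X^k(\cT_k)\to1$.

\emph{Step 1: A volume bound.} For $c\in\cT_k$ and an index set $\mathcal I$ with $|\mathcal I|\le(n+2)\xi k$, define the Euclidean norm
\[
\|z\|_{c,\mathcal I}^2=\sum_{i\notin\mathcal I}z_i^\top\tilde\omega(c_i)z_i+\eta\sum_{i\in\mathcal I}|z_i|^2 .
\]
Let $\mathcal B(c,z,\Delta)$ be the set of $x\in\cT_k$ with $\|x-z\|^2_{c,\mathcal I}\le\Delta$ for some such $\mathcal I$. Let $\Pi(\Delta)$ be the supremum of its $P_X^k$-probability over $c$ and $z$.

A ball of squared radius $\Delta$ in $\R^{mk}$ has volume at most $(2\pi e\Delta/(mk))^{mk/2}$. The determinant of the quadratic form above is at least $(\eta/B)^{m|\mathcal I|}\prod_i\det\tilde\omega(c_i)$. There are at most $e^{kH_b((n+2)\xi)}$ sets $\mathcal I$, where $H_b$ is the binary entropy. Therefore
\begin{equation}\label{eq:vol}
\frac1k\log\Pi(\Delta)\le\frac m2\log\frac{2\pi e\Delta}{mk}-h(X)-\frac12\E[\log\det\omega(X)]+\zeta(\xi),
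\end{equation}
where $\zeta(\xi)\to0$ as $\xi\to0$ with $n,\eta,B$ fixed.

\emph{Step 2: A common norm.} Write $x\sim y$ if $x,y\in\cT_k$ and $\sum_i\sr(x_i,y_i)\le\sigma\tau'\sqrt k$. Put $\Delta=(1+1/n)\sigma\tau'\sqrt k$. Suppose that $x\sim y^{(l)}$ for $l=0,\dots,n$. Let $\mathcal I$ be the set of $i$ such that, for some $l$, either $y_i^{(l)}\notin\mathcal G$ or $|x_i-y_i^{(l)}|>\varrho$. Since $\sr(x_i,y_i)\ge\eta|x_i-y_i|^2$, we have $|\mathcal I|\le(n+1)\xi k+O(\sqrt k)\le(n+2)\xi k$ for large $k$. Using the same inequality on $\mathcal I$, and \eqref{eq:egorov} off $\mathcal I$, we obtain
\begin{equation}\label{eq:common}
\|x-y^{(l)}\|^2_{y^{(0)},\mathcal I}\le\Delta,\qquad l=0,\dots,n .
\end{equation}
In particular, $x\sim y$ implies $x\in\mathcal B(y,y,\Delta)$.

\emph{Step 3: Codes with common randomness.} By Lemma~\ref{lem:regret}, $\Prob[X^k\sim Y^k]\ge\gamma$ for a constant $\gamma>0$ and all large $k$. Condition on the common randomness and on the private randomness of the decoder, both of which are independent of $X^k$. Then $Y^k$ takes at most $M$ values, so
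\begin{equation}\label{eq:cr}
\gamma\le M\,\Pi(\Delta).
\end{equation}

\emph{Step 4: Codes without common randomness.} Remove from $\cT_k$ a $P_X^k$-null set that carries the singular part of $P_{Y^k}$. Also remove the set on which the density of $P_{Y^k}$ with respect to $P_X^k$ exceeds $k$. This set has $P_X^k$-probability at most $1/k$, so Lemma~\ref{lem:regret} still gives $\Prob[X^k\sim Y^k]\ge\gamma$.

Hence some message $j$ has $\Prob[J=j]\ge\gamma/(2M)$ and $\Prob[X^k\sim Y^k|J=j]\ge\gamma/2$. Given $J=j$, the sequences $X^k$ and $Y^k$ are independent. On $\cT_k$, each of their conditional laws is at most $(2kM/\gamma)P_X^k$.

Draw $x$ from the first conditional law and $y^{(0)},\dots,y^{(n)}$ from the second, all independently. By Jensen's inequality, $x\sim y^{(l)}$ holds for all $l$ with probability at least $(\gamma/2)^{n+1}$. On this event, let $\bar y=\frac1n\sum_{l=1}^ny^{(l)}$. In the norm of \eqref{eq:common},
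\begin{equation}
\|x-\bar y\|^2+\frac1n\sum_{l=1}^n\|y^{(l)}-\bar y\|^2=\frac1n\sum_{l=1}^n\|x-y^{(l)}\|^2\le\Delta .
\end{equation}
So one of $x,y^{(1)},\dots,y^{(n)}$ is within squared distance $\Delta/2$ of $\bar y$. If it is $y^{(l)}$, then it is within squared distance $\Delta'=(\frac n{n-1})^2\Delta/2$ of the mean of the other $n-1$ terms of $\bar y$. In every case, one of these $n+1$ sequences lies in a set $\mathcal B(y^{(0)},z,\Delta')$ that is determined by sequences independent of it. The union bound gives
\begin{equation}\label{eq:nocr}
(\gamma/2)^{n+1}\le(n+1)\frac{2kM}{\gamma}\,\Pi(\Delta').
\end{equation}

Insert \eqref{eq:vol} into \eqref{eq:cr} and \eqref{eq:nocr}. The lemma follows on letting $k\to\infty$, then $\xi\to0$, and finally $n\to\infty$ and $\tau'\downarrow\tau$.

\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}

\emph{Step 1: Integrability of scores.} We show that, with $C$ independent of $a$ and $\nu$,
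\begin{equation}\label{eq:rh}
\E\|\psi_{a,\nu}(\cdot,X)\|_\cH^2\le C\|\psi_{a,\nu}\|^2 .
\end{equation}
This is immediate if $\bar f/f_t$ is bounded, so let $f_t(s)=f_W(s-t)$. Fix $y$, and put $t=\varphi(y)$ and $\psi=\psi_{a,\nu}(\cdot,y)$. Expanding \eqref{eq:score} gives
\begin{equation}
\psi f_t=c_0f_t+c_1\cdot\nabla_tf_t+\tfrac12\tr(A\nabla_t^2f_t)+\int\big(f_{t'}-f_t-(t'-t)\cdot\nabla_tf_t\big)\,\Gamma(\mathrm dt'),
\end{equation}
with $c_0\in\R$, $c_1\in\R^m$, $A=D\varphi\,a\,D\varphi^\top\succeq0$, and a finite measure $\Gamma\ge0$. Let $c_2=\tr A+\int|t'-t|^2\,\Gamma(\mathrm dt')$. Taylor's theorem gives $|\psi|\le(|c_0|+|c_1|+c_2)\bar f/f_t$.

On the other hand, the integrals of $\psi f_t$ against $1$, $s-t$ and $|s-t|^2-\E|W|^2$ are $c_0$, $c_1$ and $c_2$, respectively. Since $\E|W|^4<\infty$, the Cauchy--Schwarz inequality gives $(|c_0|+|c_1|+c_2)^2\le C\int\psi^2f_t\,\mathrm d\mu$. The second condition in \eqref{eq:env} now yields \eqref{eq:rh}.

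\emph{Step 2: Pairing a distortion measure with a score.} Let $\sd$ be any distortion measure such that $n(y)=\|\sd(\cdot,y)\|_\cH$ lies in $L^2(P_X)$. Put $F(x,y)=\int\sd(s,y)f_{\varphi(x)}(s)\,\mathrm d\mu(s)$. When $n(y)<\infty$, this function is $C^2$ in $x$, and it and its first two derivatives are bounded by $Cn(y)$. Let $F_0(y)$, $F_1(y)$ and $F_2(y)$ be the values of $F$, $\nabla_xF$ and $\nabla_x^2F$ at $x=y$. They are locally integrable. We have $\sr(x,y)=F(x,y)-F_0(x)$ and
\begin{equation}\label{eq:pairjump}
\langle\sd,\psi_{0,\nu}\rangle=\iint p_X(x)\nu(x,y)\sr(x,y)\,\mathrm dx\,\mathrm dy .
\end{equation}

Suppose now that $\sr\ge0$ almost everywhere. For a smooth, compactly supported $\chi\ge0$, consider
\[
z\mapsto\int F(y+z,y)\chi(y)\,\mathrm dy-\int F_0(y)\chi(y-z)\,\mathrm dy=\int\sr(y+z,y)\chi(y)\,\mathrm dy .
\]
This function is $C^2$ and almost everywhere nonnegative, and it vanishes at $z=0$. Its gradient at $0$ is therefore zero, and its Hessian there is positive semidefinite. In the sense of distributions, this says that
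\begin{equation}
\nabla F_0=F_1,\qquad\Sigma\triangleq\tfrac12(F_2-\nabla^2F_0)\succeq0 .
\end{equation}
In particular, $\Sigma$ is a matrix-valued Radon measure, and $F_1$ has locally bounded variation. We claim that
\begin{equation}\label{eq:pairdiff}
\langle\sd,\psi_{a,0}\rangle=\int p_X\tr(a\,\mathrm d\Sigma),\qquad a\in\mathcal A .
\end{equation}
For smooth $a\succeq0$ of compact support, twice the left side equals
\[
\int\big[\nabla\!\cdot\!(a\nabla p_X)\,F_0+(a\nabla p_X)\cdot F_1\big]+\int\big[(\nabla\!\cdot\!(p_Xa))\cdot F_1+p_X\tr(aF_2)\big].
\]
After integration by parts, the first integral is zero and the second is $2\int p_X\tr(a\,\mathrm d\Sigma)$. For $a\in\mathcal A$, take smooth cutoffs $\chi_R\uparrow1$ with $\sup|\nabla\chi_R|\to0$. Then $\psi_{\chi_Ra,0}=\chi_R\psi_{a,0}+\nabla\chi_R\cdot a\nabla p/(2p)$ tends to $\psi_{a,0}$ in $L^2(P)$. Monotone convergence gives \eqref{eq:pairdiff}.

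\emph{Step 3: The constant is finite and positive.} The choice $a=\Id$, $\nu=0$ shows that $\kappa<\infty$. Apply Step 2 to $\sd_0(s,y)=|s-\varphi(y)|^2$. Its regret is $|\varphi(x)-\varphi(y)|^2$, and $\mathrm d\Sigma=D\varphi^\top D\varphi\,\mathrm dy$. For every feasible pair in \eqref{eq:kappa}, the arithmetic--geometric mean and Jensen inequalities give
\begin{equation}
\|\sd_0\|\,\|\psi_{a,\nu}\|\ge\E\big[\tr(a\,D\varphi^\top D\varphi)(X)\big]\ge m\exp\Big(\frac2m\E[\log|\det D\varphi(X)|]\Big).
\end{equation}
Hence $\kappa>0$.

\emph{Step 4: Definition of $\sd^\star$.} The feasible scores in \eqref{eq:kappa} form a convex set. Let $\psi^\star$ be the element of least norm in its closure, and let $\sd^\star$ be a Borel version of $\psi^\star/\kappa$. It has mean $0$ and variance $1$. By \eqref{eq:rh} and Fatou's lemma, (i) holds. The projection theorem gives $\langle\sd^\star,\psi_{a,\nu}\rangle\ge\kappa$ for all feasible pairs.

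Since $\nu$ can be multiplied by any positive number, $\langle\sd^\star,\psi_{0,\nu}\rangle\ge0$ for all $\nu\in\mathcal J$. By \eqref{eq:pairjump}, the regret of $\sd^\star$ is nonnegative almost everywhere. From now on, the notation of Step 2 refers to $\sd^\star$. Rescaling $a$ in \eqref{eq:pairdiff} gives
\begin{equation}\label{eq:dualineq}
\int p_X\tr(a\,\mathrm d\Sigma)\ge\kappa\exp\Big(\frac1m\E[\log\det a(X)]\Big),\qquad a\in\mathcal A .
\end{equation}

\emph{Step 5: Proof of (iii).} Let $w$ be the density of the absolutely continuous part of $\Sigma$, and let $\mathcal Z$ be a Lebesgue null set that carries the singular part. By \eqref{eq:pairdiff} with $a=\Id$, the measure $p_X\tr\Sigma$ is finite. Every Borel $a$ with $c\Id\preceq a\preceq c^{-1}\Id$, where $c>0$, is a limit of members of $\mathcal A$ with the same bounds, almost everywhere for $P_X+p_X\tr\Sigma$. Thus \eqref{eq:dualineq} extends to such $a$.

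Take $a=1_{\mathcal Z^c}(w+\eta\Id)^{-1}+c\Id$. The left side of \eqref{eq:dualineq} is then at most $m+Cc$. Letting $c\downarrow0$ gives $\E[\log\det(w(X)+\eta\Id)]\ge m\log(\kappa/m)$. Since $\E[\tr w(X)]<\infty$, monotone convergence as $\eta\downarrow0$ proves (iii).

\emph{Step 6: Proof of (ii).} Let $\cX_0$ be a Borel set of full measure whose points $y$ are Lebesgue points of $F_0$ with $n(y)<\infty$ and $\sr(\cdot,y)\ge0$ almost everywhere. Since $F(\cdot,y)$ is continuous, $\sr\ge0$ on $\cX_0\times\cX_0$. For a large integer $B$, let
\[
\cX_B=\{y\in\cX_0:n(y)\le B\},\qquad F^B(x)=\inf_{y\in\cX_B}F(x,y).
\]
Then $F^B(x)-CB|x|^2$ is finite and concave. Moreover, $F^B\ge F_0$ on $\cX_0$, with equality on $\cX_B$.

Apply the first part of Lemma~\ref{lem:bv} to $F^B$ and $F_0$, and then to their gradients. Almost everywhere on $\cX_B$, we get $\nabla F^B=F_1$, and the absolutely continuous part of $\nabla^2F^B$ has density $F_2-2w$. By the second part of that lemma, for almost every $y\in\cX_B$ and for $x\in\cX_0$,
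\begin{equation}
\sr(x,y)\ge F(x,y)-F^B(x)=(x-y)^\top w(y)(x-y)+o(|x-y|^2).
\end{equation}
The sets $\cX_B$ exhaust $\cX_0$. Removing a null set from $\cX_0$ completes the proof.

\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

Invertible affine maps of $S$ or of $X$ do not change the problem. Neither do coordinates that are independent of all the others, since they can be simulated. We may therefore assume that $(S,X)$ consists of $m$ independent pairs $(S_j,X_j)$ with
\[
X_j=\rho_jS_j+\sqrt{v_j}\,Z_j,\qquad v_j=1-\rho_j^2,
\]
where $S_j$ and $Z_j$ are independent standard Gaussians. In this appendix, subscripts denote coordinates. Put
\begin{equation}
\kappa_j^2=\frac{\rho_j^2}{2v_j^2(2-\rho_j^2)},\qquad\bar\kappa=\Big(\prod_{j=1}^m\kappa_j\Big)^{1/m}.
\end{equation}
Since $h(X)=\frac m2\log(2\pi e)$, the main term of \eqref{eq:gauss} is $\Lambda_k(\sqrt m\,\bar\kappa)$.

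\emph{Achievability.} Let $a_j=\bar\kappa/\kappa_j$ and $b_j=1/(2-\rho_j^2)$. Take $X'=X$. Obtain $U$ from $X$, and $Y$ from $U$, through the channel that multiplies coordinate $j$ by $1-\delta a_jb_j/2$ and adds $\mathcal N(0,\delta a_j/2)$ noise. Condition (ii) of Lemma~\ref{lem:ach} holds because $\prod_ja_j=1$.

Up to $O(\delta^2)$, the conditional mean of $Y_j$ given $S$ is $(1-\delta a_jb_j)\rho_jS_j$, and its conditional variance is $v_j+\delta a_j(1-2b_jv_j)$. This smooth Gaussian family has score $\psi=\sum_ja_j\psi_j$, where
\begin{equation}
\psi_j=-\frac{b_j\rho_j}{\sqrt{v_j}}S_jZ_j+\frac{b_j\rho_j^2}{2v_j}(Z_j^2-1),\qquad\|\psi_j\|^2=\frac{b_j^2\rho_j^2}{v_j}+\frac{b_j^2\rho_j^4}{2v_j^2}=\kappa_j^2 .
\end{equation}
Likewise, $(S,U)$ has score $\psi/2$. Thus $\|\psi\|=\sqrt m\,\bar\kappa$, and Lemma~\ref{lem:ach} gives both upper bounds.

\emph{Converse.} Let $\sd=m^{-1/2}\sum_j\kappa_j\sd_j$, where
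\begin{equation}
\sd_j(s,y)=\rho_j^{-2}\big[(s_j-\rho_jy_j)^2-v_j^2s_j^2\big].
\end{equation}
This is squared error offset by a multiple of the signal energy. Substitution gives $\sd_j(S,X)=v_jZ_j^2-2v_j^{3/2}S_jZ_j/\rho_j$, whose variance is $2v_j^2+4v_j^3/\rho_j^2=\kappa_j^{-2}$. Hence $\sigma=1$.

The regret is $\sr(x,y)=m^{-1/2}\sum_j\kappa_j(x_j-y_j)^2$. Since $\sd(s,y)-\sd(s,x)$ is affine in $s$, with slope linear in $x-y$, we have $\sv\le C\sr$. Lemma~\ref{lem:cover} applies with $\omega=m^{-1/2}\operatorname{diag}(\kappa_1,\dots,\kappa_m)$. It gives $\kappa'=\sqrt m\,\bar\kappa$, which matches the upper bounds.

\section{Proof of Theorem \ref{thm:cantor}}\label{app:cantor}

We may assume $X=T$. Fixing $B_1,\dots,B_j$ defines a \emph{level-$j$ interval}. It has length $\lambda^j$ and probability $2^{-j}$, and the conditional mean of $T$ on it is its midpoint. Put $q=1+1/\alpha$, so that $\lambda/2=2^{-q}$. The coefficient in \eqref{eq:cantor} is $1/(2q)$.

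\subsection{Converse}

Let $V(t)=\Prob[T\le t]$, so that $V(T)$ is uniform on $[0,1]$. Take
\[
\sd(s,y)=\int_{[0,y]}(z-s)\,P_T(\mathrm dz).
\]
Its regret $\sr(t,y)$ is the $P_T$-integral of $|z-t|$ over the points $z$ between $t$ and $y$. If $|V(t)-V(y)|\ge2^{1-j}$, then a level-$j$ interval lies between $t$ and $y$, and so $\sr(t,y)\ge\frac12(\lambda/2)^j$. Consequently, for some $c>0$,
\begin{equation}
\sr(t,y)\ge c\,|V(t)-V(y)|^q .
\end{equation}
Also, $\sv(t,y)=\Var[S|T=t]\,(V(t)-V(y))^2$, and $\Var[S|T=t]$ is positive and bounded by (A1). Hence $\sd$ is admissible, with constant functions $b$. For each fixed $y^k$, Markov's inequality gives
\begin{equation}
\Prob\Big[\sum_i\sr(T_i,y_i)\le\sigma\tau'\sqrt k\Big]\le e^{\sigma\tau'k}\Big(\int_\R e^{-c\sqrt k|z|^q}\,\mathrm dz\Big)^k\le\big(Ck^{-1/(2q)}\big)^k .
\end{equation}
Lemma~\ref{lem:regret} and the union bound used for \eqref{eq:cr} yield $\log\Mcr(k,\epsilon)\ge\frac{k}{2q}\log k-O(k)$.

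\subsection{Achievability}

For large $N$, we construct a scalar quantizer of $T$ and a variable $Y$, generated from the quantizer output, such that $P_Y=P_T$ and
\begin{equation}\label{eq:goal}
\big\|\E[T-Y|Y]\big\|_2+\big\|\E[(T-Y)^2|Y]\big\|_2\le CN(\lambda/2)^N .
\end{equation}
The coupling will take one step along a random path through the level-$N$ intervals. The path is randomized so that crossings of a wide gap start from many different places.

\emph{Step 1: A random path.} Call the level-$N$ intervals \emph{cells}, and number them $0,\dots,2^N-1$ from left to right. The \emph{boundary} $b\in\{0,\dots,2^N\}$ lies between cells $b-1$ and $b$. Its \emph{order} is the exponent of $2$ in $b$, and the two end boundaries have order $N$. Choose $n$ with $N^2\le2^n<2N^2$. A boundary of order $v>n$ has a \emph{window} consisting of the $2^{v-n}$ nearest cells on each side of it, with one side only at the two ends. Windows of the same order are disjoint, and together they contain a fraction at most $2^{1-n}$ of the cells.

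Consider one side of a window of order $v$, and let $n<v'<v$. If $v'\le v-n$, the windows of order $v'$ cover a fraction $2^{-n}$ of that side. If $v'>v-n$, they miss it. Hence at least half of the cells on that side lie in no window of lower order. \emph{Mark} one of these cells uniformly at random, and do so for every side of every window. For each interior boundary with a window, delete the cells strictly between its two marks. Also delete the cells before the mark of boundary $0$ and after the mark of boundary $2^N$.

The first and last surviving cells are the marks of the two end boundaries. Any two consecutive survivors are of one of two kinds:
\begin{enumerate}
\item adjacent cells separated by a boundary of order at most $n$;
\item the two marks of one interior boundary.
\end{enumerate}
To see this, let $b$ be the unique boundary of highest order between the two survivors. A cell between them can be deleted only by a boundary between them. If $b$ has order at most $n$, no cell between them is deleted. Otherwise the marks of $b$ lie weakly between them. These marks lie in no window of lower order, so they survive.

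Let $e(c,c')=e(c',c)$ be the probability that cells $c$ and $c'$ are consecutive survivors. Define
\[
g_1(c)=\sum_{c'}e(c,c')\operatorname{sign}(c'-c),\qquad g_2(c)=\sum_{c'}e(c,c')\operatorname{diam}(c\cup c').
\]
We bound their $L^2$ norms for a uniformly chosen cell. The probability that $c$ is a mark of order $v$ is at most $2^{n+1-v}$, and its average over $c$ is at most $2^{1-v}$. Its $L^2$ norm is thus at most $CN2^{-v}$. Now $g_1(c)$ is the probability that $c$ is the first survivor minus the probability that it is the last. Two consecutive survivors associated with a boundary of order $v<N$ lie in one interval of length $\lambda^{N-v-1}$. Therefore
\begin{equation}\label{eq:gbounds}
\|g_1\|_2\le CN2^{-N},\qquad\|g_2\|_2\le2\lambda^{N-n-1}+CN\sum_{n<v<N}2^{-v}\lambda^{N-v-1}\le CN2^{-N}.
\end{equation}
The last step uses $2\lambda<1$ and the fact that $\lambda^{-n}$ is polynomial in $N$.

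\emph{Step 2: The quantizer and the coupling.} Call a cell \emph{good} if it lies in no window. The other cells have total probability at most $2/N$. The sibling $c^*$ of a cell $c$ is the other cell in the same level-$(N-1)$ interval. If $c$ is good, then so is $c^*$, and $e(c,c^*)=1$.

Fix an integer $D$ with $3\lambda^{D+1}\le(1-2\lambda)^2$. Split each good cell into level-$(N+D)$ intervals, and each other cell into level-$2N$ intervals. These \emph{pieces} define the quantizer. Let $z_A$ be the midpoint of a piece or cell $A$. Let $\ell=(1-2\lambda)\lambda^{N-1}$, which is the smallest gap between cells. For pieces $A\subset c$ and $A'\subset c'$ with $c\ne c'$, put
\begin{equation}
K(A,A')=\frac{\ell\,e(c,c')\,P_T(A'|c')}{3\,|z_A-z_{A'}|}.
\end{equation}
Give the remaining mass to $K(A,A)$. This mass is at least $1/3$, because $\sum_{c'}e(c,c')\le2$. The matrix $K$ is reversible with respect to $P_T$, and
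\begin{equation}\label{eq:kmom}
\sum_{A'}K(A,A')(z_{A'}-z_A)=\frac\ell3g_1(c),\qquad\sum_{A'}K(A,A')(z_{A'}-z_A)^2\le\frac\ell3g_2(c).
\end{equation}

Let $Y\sim P_T$. Given $Y=y\in A\subset c$, let $T$ have the law
\begin{equation}\label{eq:coupling}
\sum_{A'}K(A,A')P_T(\cdot|A')+\theta(y)\big[P_T(\cdot|c^*)-P_T(\cdot|A)\big],
\end{equation}
where $\theta(y)=(y-z_A)/(z_{c^*}-z_A)$ if $c$ is good, and $\theta(y)=0$ otherwise. We have $|\theta|\le\lambda^{N+D}/\ell\le(1-2\lambda)/3$. For good $c$ and $A'\subset c^*$, we also have $K(A,A')\ge\frac{1-2\lambda}{3}P_T(A'|c^*)$. Thus \eqref{eq:coupling} is a probability law.

Since $\theta$ has mean zero on each piece, the marginal law of $T$ is indeed $P_T$. Since \eqref{eq:coupling} is a mixture of the laws $P_T(\cdot|A')$, the conditional law of $Y$ given $T$ depends only on the piece that contains $T$.

By \eqref{eq:kmom}, $\E[T-Y|Y=y]$ equals $\ell g_1(c)/3$ on good cells, and differs from this by at most $\lambda^{2N}$ elsewhere. Also, $\E[(T-Y)^2|Y=y]\le C\ell g_2(c)+C\lambda^{2N}$. As $\lambda^{2N}\le(\lambda/2)^N$, the bounds \eqref{eq:gbounds} imply \eqref{eq:goal}.

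\emph{Step 3: The code.} Under the chain $S-T-Y$, the density of $S$ given $Y=y$ is $\E[f_T|Y=y]$. Taylor's theorem gives
\[
\big|\E[f_T|Y=y]-f_y\big|\le\bar f\,\big(|\E[T-y|Y=y]|+\E[(T-y)^2|Y=y]\big).
\]
By \eqref{eq:env} and \eqref{eq:goal}, $\chi^2(P_{SY}\|P_{ST})\le CN^22^{-2qN}$. Relative entropy is at most $\chi^2$, so Pinsker's inequality gives
\[
\TV(P_{SY}^k,P_{ST}^k)\le C\sqrt k\,N2^{-qN}.
\]
This is at most $\epsilon/2$ for some $N$ with $N\log2=\frac1{2q}\log k+O(\log\log k)$.

The encoder sends the first $N+D$ digits of every $T_i$. It also sends $N$ further digits for each of the first $\lfloor3k/N\rfloor$ letters outside the good cells. With probability $1-o(1)$, this identifies all $k$ pieces. The decoder then generates $Y^k$ letter by letter. The code uses no common randomness, satisfies \eqref{eq:crit} for large $k$, and has $\log M\le k(N+D+3)\log2$. Since $\Mcr(k,\epsilon)\le M^\star(k,\epsilon)$, the theorem follows.

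\end{document}
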